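# What Volatility Quantiles Imply about Return Quantiles: Exact Model-Free Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines which return quantiles are compatible with a given predictive distribution of quadratic variation when the dependence between prices and volatility is unrestricted. For continuous martingales the answer is exact, for every volatility distribution and every quantile level. A one-dimensional recursion delivers attainable upper and lower bounds on Value-at-Risk and on the coverage of any prediction interval. A second recursion does the same for expected shortfall. We also obtain closed-form approximations to the worst-case Value-at-Risk, with sharp leading constants, both with and without jumps. Under lognormal volatility, dependence alone can multiply the far-tail Value-at-Risk of the lognormal-normal mixture by $2\sqrt e$ and asymptotically by no more. Downward jumps leave this factor unchanged, whereas upward jumps make it unbounded.

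**JEL:** C14, C58, G17, G32

**Keywords:** conditional quantiles, Value-at-Risk, quadratic variation, partial identification, distribution-constrained optimal stopping

## 1 Introduction

High-frequency data make it possible to forecast the whole distribution of future volatility. Risk management, however, requires quantiles of future returns. The standard link between the two is the mixture of Andersen, Bollerslev, Diebold and Labys (2003), in which the return is volatility times an independent normal variable. This rules out a leverage effect within the forecast period. Žikeš and Baruník (2013) dispense with the link altogether. They assume that the log price is an Itô semimartingale, and they fit one quantile regression to returns and a separate one to realized volatility.

Their two regressions describe the same price path, so the two forecasts cannot be chosen freely. This raises a question that is hidden when one forecast is built from the other. Given a forecast of the volatility distribution, which return quantiles can be generated by some price process? The answer measures how much a perfect volatility model reveals about Value-at-Risk.

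We answer the question exactly for continuous martingales. After a time change, the task is to maximize the probability that a Brownian motion is stopped below a threshold, over all stopping times with a prescribed law. We show that a single priority rule is optimal for every such law with finite support, and that its value solves a recursion in one space variable. General laws follow by a limit with explicit error bounds. The result is a necessary and sufficient condition for a return quantile to be compatible with a volatility distribution. The method also gives exact bounds for prediction intervals, expected shortfall and expected tick loss, and it covers the case where only a few volatility quantiles are available.

We then express the worst case directly in terms of volatility quantiles. For continuous prices it is governed by the greatest convex minorant of the variance quantiles, plotted against the logarithm of the tail probability. The same formula holds when prices can jump downward. A different formula applies once they can jump upward.

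The closest earlier work is on distribution-constrained optimal stopping. Bayraktar and Miller (2019) pose this problem and interpret it as superhedging with a known law of quadratic variation. They reduce it to control problems whose dimension grows with the number of atoms of that law. Källblad (2022) proves a dynamic programming principle for general laws. Beiglböck, Eder, Elgert and Schmock (2018) prove existence and a monotonicity principle, and obtain barrier solutions for rewards such as the running maximum or a function with positive third derivative. Their barriers include those of the inverse first-passage problem (Anulova, 1980; Ekström and Janson, 2016), from which we borrow the device of alternating diffusion with truncation. To our knowledge, the problem has not been solved for the discontinuous reward that defines a quantile. Cox and Wang (2013) treat the reverse question, in which the return distribution is given.

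The closed-form bounds are related to the sharp moment inequalities of Davis (1976) and Burkholder (1988), which fix one moment of volatility where we fix its whole law. With jumps, Stolyarov, Vasyunin, Zatitskiy and Zlotnikov (2021) obtain sharp estimates for bounded quadratic variation. Jiao, Sukochev, Wu and Zanin (2021) prove distributional inequalities involving the same integral operators as our Proposition 5, up to unspecified multiplicative constants.

Section 2 introduces the framework and Section 3 gives the exact bounds. Section 4 derives the closed-form bounds, Section 5 applies them to lognormal volatility, and Section 6 concludes. Proofs are collected in the Appendix.

## 2 Theoretical Framework

Fix a forecast origin and condition on the information available at that date. Rescale the horizon, which may be one day or several, to $[0,1]$. Let $X$ be the log price with $X_0=0$. The return is $r=X_1$ and its quadratic variation is $QV=[X]_1$. A volatility forecast is a probability law $\nu$ on $[0,\infty)$. We always assume A1 below, and add A2 or A3 where stated.

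**(A1)** $X$ is a càdlàg local martingale on some filtered probability space, and $QV$ has law $\nu$.

**(A2)** $X$ has no upward jumps.

**(A3)** $X$ is continuous.

Some restriction on the drift is necessary, since an arbitrary drift moves $r$ without changing $QV$. Nothing is assumed about the dependence between the price and its volatility. Probability spaces may be enlarged by independent randomization.

Write $\mathcal M(\nu)$ for the set of laws of $r$ under A1 and A3. Throughout, $B$ is a standard Brownian motion, $Z$ is a standard normal variable with distribution function $\Phi$ and density $\phi$, and $C$ is a universal constant that may change between displays.

To discretize the forecast, let $\nu_m$ be the image of $\nu$ under
$$t\mapsto t^{(m)}=\min\{(\lfloor mt\rfloor+1)/m,\ m\},\qquad m=1,2,\dots$$
Put $\varepsilon_m=m^{-1/3}$ and $\eta_m=\nu((m,\infty))+4m^{-1/3}$.

**Lemma 1.**

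*(i) $\mathcal M(\nu)$ is the set of laws of $B_\tau$, where $B$ is a Brownian motion in some filtration and $\tau$ is a stopping time with law $\nu$. Each of these laws is generated by a process $X=\int\sigma\,dW$ with càdlàg $\sigma$.*

*(ii) $\mathcal M(\nu)$ is closed under countable mixtures. If $\nu^j\to\nu$ weakly and $\mu^j\in\mathcal M(\nu^j)$, then a subsequence of $(\mu^j)$ converges weakly to an element of $\mathcal M(\nu)$.*

*(iii) Every law in $\mathcal M(\nu)$ can be coupled with a law in $\mathcal M(\nu_m)$, and conversely, so that the two returns satisfy*
$$\mathbb P(|r-r'|>\varepsilon_m)\le\eta_m,\qquad \mathbb E|r-r'|\le 2m^{-1/2}+C\int\sqrt{(t-m)^+}\,\nu(dt).$$

**Proof.** See Appendix. $\square$

Parts (i) and (ii) are standard and are included for completeness.

## 3 Exact Bounds for Continuous Prices

### 3.1 An optimal selection rule

Suppose first that $\nu$ has masses $p_1,\dots,p_n$ at $0<t_1<\dots<t_n$. Put $t_0=0$, $\Delta_k=t_k-t_{k-1}$ and $S_k=\sum_{j>k}p_j$. By Lemma 1, a price process amounts to a rule that stops mass $p_k$ of the Brownian paths at time $t_k$ and lets mass $S_k$ continue. We want to stop as much mass as possible at or below a threshold $x$.

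**Selection rule.** At each date, first stop paths at or below $x$, starting with those closest to $x$. If their mass is less than $p_k$, fill the remainder with paths above $x$, starting with those farthest from $x$. Break ties by randomization.

It is useful to prove optimality for a general process. Let $Y_0=y_0,Y_1,\dots,Y_n$ be a Markov chain, with respect to a given filtration, on an interval of the real line. Call it *monotone* if $\mathbb P(Y_k\le y\mid Y_{k-1}=z)$ is nonincreasing in $z$ for all $k$ and $y$. For a function $G(y)=a+\pi((-\infty,y])$, with $a\ge0$ and $\pi$ a finite measure on the state space, define
$$K_kG(y)=a+\int\mathbb P(Y_k\le y\mid Y_{k-1}=z)\,\pi(dz).$$
For $Y_k=B_{t_k}$ this is the Gaussian convolution $K_kG(y)=\mathbb E\,G(y+\sqrt{\Delta_k}Z)$. Starting from $G_0(y)=\mathbf 1\{y\ge y_0\}$, set
$$H_k=K_kG_{k-1},\qquad
G_k(y)=\begin{cases}\min\{H_k(y)+p_k,\ H_k(x)\},&y\le x,\\[2pt] \min\{H_k(y),\ H_k(x)+S_k\},&y>x.\end{cases}\tag{1}$$

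**Proposition 1.** *Let $Y$ be a monotone chain. Among all stopping times $\kappa$ with $\mathbb P(\kappa=k)=p_k$ for $k=1,\dots,n$,*
$$\max_\kappa\ \mathbb P(Y_\kappa\le x)=H_n(x),$$
*and the selection rule attains the maximum.*

**Proof.** See Appendix. $\square$

The optimal decision at date $k$ does not depend on the later masses $p_{k+1},\dots,p_n$. This is why the recursion remains one-dimensional however many atoms $\nu$ has.

### 3.2 Quantiles and prediction intervals

Let $h(y)$ be one of the functions $y$, $-y$, $|y-c|$ or $-|y-c|$, where $c\in\mathbb R$. Define
$$P^h_\nu(x)=\max_{\mu\in\mathcal M(\nu)}\mu(h\le x),$$
and write $P_\nu$ when $h(y)=y$. The maximum exists by Lemma 1(ii). The first two choices of $h$ give the extreme values of a tail probability. The last two give the extreme values of the coverage of an interval centered at $c$. We call $q$ an $\alpha$-quantile of $r$ if $\mathbb P(r\le q)\ge\alpha$ and $\mathbb P(r\ge q)\ge1-\alpha$. The following is our main result.

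**Proposition 2.**

*(i) If $\nu$ has finite support as in Section 3.1, then $P_\nu^h(x)$ equals $H_n(x)$, computed from (1) for the chain $Y_k=h(B_{t_k})$.*

*(ii) For every law $\nu$ on $[0,\infty)$ and every $x$,*
$$P^h_{\nu_m}(x-\varepsilon_m)-\eta_m\ \le\ P^h_\nu(x)\ \le\ P^h_{\nu_m}(x+\varepsilon_m)+\eta_m,$$
*and the right-hand side converges to $P_\nu^h(x)$ as $m\to\infty$.*

*(iii) Let $\alpha\in(0,1)$. There is a continuous local martingale whose quadratic variation has law $\nu$ and whose return has $\alpha$-quantile $q$ if and only if*
$$P_\nu(q)\ge\alpha\quad\text{and}\quad P_\nu(-q)\ge1-\alpha.\tag{2}$$

*(iv) Suppose that $\nu$ is unknown, except that $\mathbb P(QV>t_k)\le S_k$ for $k=1,\dots,n-1$. Let $x<0$, let $\rho$ be the first time $B$ hits $x$, and put $t_n=\infty$. Over all continuous local martingales satisfying these constraints, the maxima of $\mathbb P(r\le x)$ and of $\mathbb P(\min_{s\le1}X_s\le x)$ both equal $H_n(x)$, computed for the chain $Y_k=B_{t_k\wedge\rho}$.*

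**Proof.** See Appendix. $\square$

Part (iv) applies when a volatility model is estimated at only a few quantile levels. A drift proportional to variance is handled by applying Proposition 1 to $Y_k=B_{t_k}+\lambda t_k$. The choice $\lambda=-1/2$ makes the price itself a local martingale.

As an example, let $QV$ equal 1 with probability 0.9 and 4 with probability 0.1. Define $b$ by $\Phi(b)=\Phi(-3)+0.1$. The selection rule gives
$$P_\nu(-3)=\Phi(-3)+\int_{-3}^{b}\Phi\Big(\frac{-3-y}{\sqrt3}\Big)\phi(y)\,dy\approx0.025.$$
The smallest possible probability of a return below $-3$ is $1-P_\nu(3)\approx0.0011$, and the normal mixture gives $0.0079$. Thus even when the volatility distribution is known and there are no jumps, this tail probability is undetermined by a factor of more than twenty.

Condition (2) also restricts the coefficients of the two quantile regressions. Suppose that the $\alpha$-quantile of $r$ is $\beta_0+\beta_1z$, and that the quantile function of $\sqrt{QV}$ is $\gamma_0(u)+\gamma_1(u)z$, for arbitrarily large values of a covariate $z$. Divide the log price by $z$ and apply Lemma 1(ii). It follows that $q=\beta_1$ must satisfy (2) for the law of $\gamma_1(U)^2$, where $U$ is uniform on $(0,1)$.

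### 3.3 Expected shortfall and tick loss

Expected shortfall can be written as
$$ES_\alpha=\min_{c}\{\alpha^{-1}\mathbb E(c-r)^+-c\}$$
(Rockafellar and Uryasev, 2002). When $\mathbb Er=0$, the expected tick loss of a quantile forecast $c$ is $\mathbb E(c-r)^+-\alpha c$. Both are therefore governed by $\mathbb E(c-r)^+$.

For finitely supported $\nu$, let $\phi_k$ be the $N(0,\Delta_k)$ density, and define for $y\ge0$
$$D_kf(y)=\int_0^\infty[\phi_k(y-z)-\phi_k(y+z)]f(z)\,dz.$$
Starting from $f_0^+(y)=f_0^-(y)=\mathbf 1\{y\ge|c|\}$, set
$$f_k^+=\min\{D_kf^+_{k-1},\,S_k\},\qquad f_k^-=\max\{D_kf^-_{k-1}-p_k,\,0\},$$
$$\Pi^\pm(c)=\max(c,0)+\sum_{k=1}^n\int_0^\infty\Phi\big(-y/\sqrt{\Delta_k}\big)f^\pm_{k-1}(y)\,dy.$$

**Proposition 3.** *For $\nu$ as in Section 3.1, the range of $\mathbb E(c-r)^+$ over $\mathcal M(\nu)$ is $[\Pi^-(c),\Pi^+(c)]$. The smallest and largest values of $ES_\alpha$ are*
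$$\inf_c\{\alpha^{-1}\Pi^-(c)-c\}\quad\text{and}\quad\inf_c\{\alpha^{-1}\Pi^+(c)-c\}.$$
*For any $\nu$ with $\int\sqrt t\,\nu(dt)<\infty$, the corresponding bounds are the limits of those for $\nu_m$.*

**Proof.** See Appendix. $\square$

## 4 Closed-Form Bounds and the Role of Jumps

Define $VaR_\alpha=\sup\{y:\mathbb P(r\le-y)\ge\alpha\}$. Let
$$VaR^{\rm cont}_\alpha\le VaR^{\rm down}_\alpha\le VaR^{\rm all}_\alpha$$
be its suprema under A1 and A3, under A1 and A2, and under A1 alone. The upper quantile function of volatility is
$$v(u)=\inf\{y\ge0:\mathbb P(\sqrt{QV}>y)\le u\}.$$

### 4.1 Continuous prices and downward jumps

Put $v_0=0$ and $v_k=v(e^{-k})$ for $k\ge1$. For $n\ge1$, let $T_0,\dots,T_n$ be the greatest convex minorant of the sequence $v_0^2,\dots,v_n^2$, and define
$$R_n=\sum_{k=1}^n\sqrt{2(T_k-T_{k-1})}.\tag{3}$$

**Proposition 4.** *For every $\nu$ and every $n\ge1$,*
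$$VaR^{\rm down}_{2e^{-n}}\le R_n+v_n,\qquad VaR^{\rm cont}_{e^{-n}/11}\ge\max\big\{v_n,\ R_n-5\sqrt{v_nR_n}\big\}.$$

**Proof.** See Appendix. $\square$

Since $R_n\ge\sqrt2\,v_n$, both right-hand sides lie between $R_n/36$ and $2R_n$. Formula (3) therefore gives the worst case for every $\nu$, up to universal constants in the value and in the level $\alpha$. When $R_n/v_n\to\infty$, both right-hand sides are asymptotic to $R_n$.

For $QV\equiv1$ we obtain $R_n=\sqrt{2n}$, the Gaussian value. For standard exponential $QV$ we obtain $R_n=\sqrt2\,n$, which is asymptotically twice the value implied by the normal mixture.

### 4.2 Unrestricted jumps

Define
$$J(\alpha)=\int_\alpha^1\frac{v(u)}u\,du,\qquad \bar v(\alpha)=\frac1\alpha\int_0^\alpha v(u)\,du.$$

**Proposition 5.** *If $\int\sqrt t\,\nu(dt)<\infty$ and $0<\alpha\le1/3$, then*
$$\max\{J(\alpha)-v(\alpha),\ \bar v(\alpha)/3\}\ \le\ VaR^{\rm all}_\alpha\ \le\ J(\alpha)+C\,\bar v(\alpha).$$
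*The lower bound is achieved by a process with at most one jump, which is upward.*

**Proof.** See Appendix. $\square$

Thus $VaR^{\rm all}_\alpha$ is comparable to $J(\alpha)+\bar v(\alpha)$, and the coefficient of $J(\alpha)$ is exactly one. If $X$ is a martingale, then so is its discretely sampled version, whose quadratic variation is the realized variance. The upper bound therefore also holds with the quantiles of realized volatility at any fixed sampling frequency.

The two kinds of jumps act differently. A downward jump is recorded in $QV$, so the volatility forecast already limits it. An upward jump that is anticipated but does not occur produces a loss through its compensator, and that loss adds nothing to $QV$.

## 5 Comparison with the Lognormal-Normal Mixture

Let $VaR^{\rm mix}_\alpha$ be the Value-at-Risk of $\sqrt{QV}\,Z$, with $Z$ independent of $QV$.

**Proposition 6.** *Let $\log\sqrt{QV}$ be normal with standard deviation $s>0$, and put $p=s^{-1}\sqrt{2\log(1/\alpha)}$. As $\alpha\to0$,*
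$$VaR^{\rm mix}_\alpha\sim\sqrt{p/e}\;v(\alpha),\qquad VaR^{\rm cont}_\alpha\sim VaR^{\rm down}_\alpha\sim2\sqrt p\;v(\alpha),\qquad VaR^{\rm all}_\alpha\sim p\,v(\alpha).$$
*There is a single continuous martingale with this volatility law for which $VaR_\alpha/VaR_\alpha^{\rm mix}\to2\sqrt e$.*

**Proof.** See Appendix. $\square$

The factors $2\sqrt p$ and $p$ are the large-$p$ forms of the best constants in the moment inequalities of Davis (1976) and Burkholder (1988); see also Carlen and Krée (1991). For this particular law, those inequalities also yield the asymptotic upper bounds on $VaR^{\rm cont}_\alpha$ and $VaR^{\rm all}_\alpha$. Proposition 6 shows that the bounds are reached with the volatility law held fixed. It concerns the far tail, and at conventional levels one should use recursion (1).

## 6 Conclusion

A volatility forecast confines each return quantile to an interval. For continuous martingales we have determined that interval exactly, together with the corresponding ranges for expected shortfall and interval coverage. Condition (2) can be checked for any pair of fitted return and volatility models, without specifying a leverage effect or a volatility process.

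Two questions remain open. Our exact criterion concerns one quantile or one interval at a time, and does not characterize the compatible return distributions as a whole. With jumps, we have identified the leading term of the worst case but not its exact value at a fixed level.

## A Proofs

We use the inequality of Davis (1970): every càdlàg local martingale $N$ with $N_0=0$ satisfies $\mathbb E\sup_t|N_t|\le C\,\mathbb E[N]_\infty^{1/2}$.

**Proof of Lemma 1.** (i) By the Dambis–Dubins–Schwarz theorem, $X_t=B_{[X]_t}$ on an extension of the space, and $[X]_1$ is a stopping time of the time-changed filtration. Conversely, given $(B,\tau)$, put $X_t=B_{\tau\wedge t/(1-t)}$. This is a continuous local martingale on $[0,1]$ with $X_1=B_\tau$ and $[X]_1=\tau$. Its volatility is $\sigma_t=(1-t)^{-1}\mathbf 1\{t<\tau/(1+\tau)\}$.

(ii) A pair $(B,\tau)$, with $B$ a Brownian motion and $\tau\sim\nu$, arises as in (i) if and only if $B_{t+\cdot}-B_t$ is independent of $(B_{\cdot\wedge t},\tau\wedge t)$ for every $t$. For sufficiency, use the right-continuous filtration generated by the latter pairs. Since the law of $B_{t+\cdot}-B_t$ is fixed, this property is preserved by mixtures and by weak limits. The joint laws of $(B,\tau)$ are tight when their marginals are, and the map $(B,\tau)\mapsto B_\tau$ is continuous. This proves (ii).

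(iii) Given $\tau\sim\nu$, the stopping time $\tau^{(m)}$ has law $\nu_m$ and satisfies $0\le\tau^{(m)}-\tau\wedge m\le1/m$. Hence $\mathbb E(B_{\tau^{(m)}}-B_{\tau\wedge m})^2\le1/m$. The variable $B_\tau-B_{\tau\wedge m}$ vanishes on $\{\tau\le m\}$, and its mean absolute value is at most $C\,\mathbb E\sqrt{(\tau-m)^+}$. Chebyshev's inequality and the triangle inequality give the two bounds.

Conversely, let $\tau'\sim\nu_m$ be a stopping time. Add an independent uniform variable $U$ to the initial $\sigma$-field, and construct $\tau\sim\nu$ as a function of $(\tau',U)$ with $\tau^{(m)}=\tau'$. The variable $\tau+1/m$ is known at time $\tau'$ and is at least $\tau'$, so it is a stopping time. Therefore $\tau$ is a stopping time for $B'_t=B_{t+1/m}-B_{1/m}$ in the shifted filtration. Moreover,
$$B'_\tau-B_{\tau'}=(B_{\tau+1/m}-B_{\tau'})-B_{1/m},\qquad 0\le\tau+1/m-\tau'\le1/m+(\tau-m)^+.$$
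Thus $\mathbb E[(B'_\tau-B_{\tau'})^2;\tau\le m]\le4/m$, and both bounds follow as before. $\square$

**Proof of Proposition 1.** We first show that $K_k$ preserves the pointwise order. Fix $y$ and put $f(z)=\mathbb P(Y_k\le y\mid Y_{k-1}=z)$. Then
$$K_kG(y)=\int_0^1\big[a+\pi(f>u)\big]\,du.$$
Since $f$ is nonincreasing, $\{f>u\}$ is a lower interval of the state space, possibly empty. The integrand is therefore a value of $G$, or a monotone limit of values of $G$, at points that do not depend on $G$. This proves the claim.

Now take any admissible $\kappa$ and define
$$g_k(y)=\mathbb P(\kappa\le k,\,Y_\kappa\le x)+\mathbb P(\kappa>k,\,Y_k\le y),$$
$$\hat g_k(y)=\mathbb P(\kappa<k,\,Y_\kappa\le x)+\mathbb P(\kappa\ge k,\,Y_k\le y).$$
In these functions, paths already stopped at or below $x$ count as lying at $-\infty$, and the other stopped paths as lying at $+\infty$. We have $g_0=G_0$ and $\hat g_n(x)=\mathbb P(Y_\kappa\le x)$. Since $\{\kappa\ge k\}$ is known at date $k-1$, the Markov property gives $\hat g_k=K_kg_{k-1}$.

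For $y\le x$,
$$g_k(y)=\hat g_k(y)+\mathbb P(\kappa=k,\ y<Y_k\le x)\le\min\{\hat g_k(y)+p_k,\ \hat g_k(x)\}.\tag{4}$$
For $y>x$,
$$g_k(y)=\hat g_k(x)+\mathbb P(\kappa>k,\ x<Y_k\le y)\le\min\{\hat g_k(y),\ \hat g_k(x)+S_k\}.\tag{5}$$

We claim that the selection rule gives equality in (4) and (5) for all $y$ at once. Let $\ell=\mathbb P(\kappa\ge k,\,Y_k\le x)$.

*Case $\ell\ge p_k$.* The rule stops the highest mass $p_k$ in $(-\infty,x]$. The probability in (4) is then $\min\{p_k,\hat g_k(x)-\hat g_k(y)\}$, so (4) is an equality. Nothing above $x$ is stopped, and the mass there is $p_k+S_k-\ell\le S_k$. So (5) is an equality too.

*Case $\ell<p_k$.* The rule stops everything in $(-\infty,x]$. For $y\le x$ this gives $g_k(y)=\hat g_k(x)$, so (4) is an equality. The surviving paths are the lowest mass $S_k$ in $(x,\infty)$. The probability in (5) is then $\min\{S_k,\hat g_k(y)-\hat g_k(x)\}$, so (5) is an equality.

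By induction, the selection rule has $g_k=G_k$ and $\hat g_k=H_k$. In particular, (1) is well defined and the value $H_n(x)$ is attained.

For any other $\kappa$, the right-hand sides of (4) and (5) are nondecreasing in the function $\hat g_k$. Since $K_k$ preserves order, induction gives $\hat g_k\le H_k$ and $g_k\le G_k$. Hence $\mathbb P(Y_\kappa\le x)\le H_n(x)$. $\square$

**Proof of Proposition 2.** The processes $h(B_t)$ and $B_{t\wedge\rho}$ are continuous strong Markov processes on intervals. Two independent copies can be merged when they meet, so their transition kernels are monotone. Part (i) now follows from Lemma 1(i) and Proposition 1.

Since $h$ is 1-Lipschitz, Lemma 1(iii) gives the inequalities in (ii), and also
$$P^h_{\nu_m}(x+\varepsilon_m)\le P^h_\nu(x+2\varepsilon_m)+\eta_m.$$
It remains to show that $P^h_\nu$ is right-continuous. Let $x_j\downarrow x$, and let $\mu\in\mathcal M(\nu)$ be a weak limit point of maximizers for the $x_j$. The portmanteau theorem gives $\mu(h\le x+\delta)\ge\lim_jP^h_\nu(x_j)$ for every $\delta>0$. Letting $\delta\downarrow0$ proves (ii).

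Condition (2) is necessary because $\mathcal M(\nu)$ is invariant under a change of sign. Conversely, suppose that (2) holds. Then there are $\mu_1,\mu_2\in\mathcal M(\nu)$ with $\mu_1((-\infty,q])\ge\alpha$ and $\mu_2([q,\infty))\ge1-\alpha$. If $\mu_2((-\infty,q])\ge\alpha$, then $q$ is an $\alpha$-quantile of $\mu_2$. Otherwise some mixture of $\mu_1$ and $\mu_2$ gives $(-\infty,q]$ mass exactly $\alpha$. This mixture belongs to $\mathcal M(\nu)$ and has $\alpha$-quantile $q$, which proves (iii).

In (iv), we have $Y_n=x$, so the last kernel is monotone as well. Let $\nu^*$ put mass $p_k$ at $t_k$, including $t_n=\infty$. Any stopping time $\tau$ satisfying the constraints is stochastically smaller than $\nu^*$. Using an independent uniform variable $U$, construct $\tau^*\ge\tau$ with law $\nu^*$ as a function of $(\tau,U)$. Then $\tau^*$ is a stopping time and
$$\{B_\tau\le x\}\subset\{\rho\le\tau\}\subset\{B_{\tau^*\wedge\rho}\le x\}.$$
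Both probabilities in (iv) are therefore at most $H_n(x)$. Conversely, if $\tau^*$ is given by the selection rule, then $\tau^*\wedge\rho$ is finite, satisfies the constraints and attains $H_n(x)$ for both. $\square$

**Proof of Proposition 3.** For a stopping time $\tau\sim\nu$, put $f_k(y)=\mathbb P(\tau>t_k,\,|B_{t_k}-c|\le y)$. For every real $z$,
$$\mathbb E(c-z-\sqrt{\Delta_k}Z)^+-(c-z)^+=\int_{|z-c|}^\infty\Phi\big(-y/\sqrt{\Delta_k}\big)\,dy.$$
Summing over the steps before $\tau$ gives
$$\mathbb E(c-B_\tau)^+=\max(c,0)+\sum_{k=1}^n\int_0^\infty\Phi\big(-y/\sqrt{\Delta_k}\big)f_{k-1}(y)\,dy.$$

For $w\ge0$, the operator $D_k$ maps $\mathbf 1\{\cdot\ge w\}$ to $y\mapsto\mathbb P(|w+\sqrt{\Delta_k}Z|\le y)$. Hence $D_kf_{k-1}(y)=\mathbb P(\tau\ge t_k,\,|B_{t_k}-c|\le y)$, and
$$\max\{D_kf_{k-1}-p_k,\,0\}\le f_k\le\min\{D_kf_{k-1},\,S_k\}.$$
Stopping the paths nearest to $c$ gives equality on the left. Stopping those farthest from $c$ gives equality on the right. The kernel of $D_k$ is nonnegative, so induction yields $f_k^-\le f_k\le f_k^+$, and each bound is attained for all $k$ simultaneously. Mixtures give the intermediate values.

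The lower bound for $ES_\alpha$ follows by exchanging two infima. For the upper bound, $\mathcal M(\nu)$ is convex and weakly compact, and all its elements have the same finite second moment. The function $\alpha^{-1}\int(c-y)^+\mu(dy)-c$ is therefore continuous and affine in $\mu$. It is also continuous and convex in $c$. Sion's (1958) minimax theorem allows us to exchange $\max_\mu$ and $\inf_c$.

Finally, both $\mathbb E(c-r)^+$ and $ES_\alpha$ are Lipschitz in $r$ for the $L^1$ norm. Lemma 1(iii) gives the last assertion. $\square$

The lower bounds in Propositions 4 and 5 use the following observation.

**Lemma 2.** *Let $X'$ be a local martingale started at zero whose total quadratic variation is stochastically smaller than $\nu$. Then there is a process $X$ satisfying A1, with the same jump sizes as $X'$, such that $\mathbb P(X_1\le x)\ge\frac12\mathbb P(X'_1\le x)$ for all $x$.*

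**Proof.** Run $X'$ during the first half of the period. Using an independent uniform variable, construct $\tau\ge[X']_1$ with law $\nu$. During the second half, run an independent Brownian motion with total variance $\tau-[X']_1$. Its increment is nonpositive with conditional probability at least $1/2$. $\square$

**Proof of Proposition 4.** Put $b_0=0$, $b_k=\sqrt{(T_k-T_{k-1})/2}$ and $a_j=b_{j+1}-b_j$ for $0\le j<n$. By convexity $a_j\ge0$. The greatest convex minorant touches the original sequence at its endpoints and at its kinks. Thus $T_0=0$, $T_n=v_n^2$, and $T_j=v_j^2$ whenever $a_j>0$. Summation by parts gives
$$\sum_{j<n}a_j=b_n\le v_n/\sqrt2,\qquad\sum_{j<n}2(n-j)a_j=R_n.\tag{6}$$

*Upper bound.* The only property of $\nu$ that we use is $\mathbb P(QV>v_k^2)\le e^{-k}$. We may therefore replace $v_k^2$ by $v_k^2+k\delta$ and let $\delta\downarrow0$ at the end. So assume $b_1>0$.

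Let $Y=-X$, whose jumps are nonnegative, and let $A=[X]$. Put $I_1=[0,T_1]$ and $I_k=(T_{k-1},T_k]$ for $k\ge2$. For a linear combination $\theta$ of the indicators $\mathbf 1_{I_k}$, define
$$N(\theta)=\int_0^1\theta(A_{s-})\,dY_s+\sum_{s\le1}\big(\bar\theta_s-\theta(A_{s-})\big)\Delta Y_s,$$
where $\bar\theta_s$ is the average of $\theta$ over $(A_{s-},A_s]$ at a jump time $s$. The sum has at most $n$ nonzero terms, and $N$ is linear in $\theta$.

Take $\theta_j=\sum_{k>j}\mathbf 1_{I_k}/b_k$. Then $\frac12\int\theta_j^2=n-j$ and $\sum_ja_j\theta_j=\mathbf 1_{[0,T_n]}$. Consequently
$$Y_1=\sum_{j<n}a_jN(\theta_j)\quad\text{on }\{A_1\le T_n\}.\tag{7}$$

Fix $j$ with $a_j>0$, and write $\theta=\theta_j$. Let $\mathcal E$ be the stochastic exponential of $\int\theta(A_{s-})\,dY_s$. It is a positive local martingale, so $\mathbb E\mathcal E_1\le1$. The change of variables formula gives
$$\int_0^{A_1}\theta^2=\int_0^1\theta(A_{s-})^2\,dA^c_s+\sum_s\int_{A_{s-}}^{A_s}\theta^2,$$
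where $A^c$ is the continuous part of $A$. Combining this with the Doléans-Dade formula,
$$N(\theta)-\frac12\int_0^{A_1}\theta^2-\log\mathcal E_1=\sum_s\Big[\bar\theta_s\Delta Y_s-\frac12\int_{A_{s-}}^{A_s}\theta^2-\log\big(1+\theta(A_{s-})\Delta Y_s\big)\Big].$$

Since $\Delta A_s=(\Delta Y_s)^2$, the first two terms in each bracket form the average of $\psi(\theta(t)\Delta Y_s)$ over $t\in(A_{s-},A_s]$, where $\psi(z)=z-z^2/2$. For $z\ge0$ we have $\psi(z)\le\log(1+z)$ and $\psi(z)\le1/2$. The function $\theta$ is nonincreasing, except for one upward step at $T_j$ when $j\ge1$. Hence every bracket is nonpositive, except possibly that of the single jump with $A_{s-}\le T_j<A_s$, which is at most $1/2$. Therefore
$$e^{N(\theta_j)}\le e^{1/2+n-j}\,\mathcal E_1.$$

Let $E_j=\{A_1>T_j\}$ for $j\ge1$, and let $E_0$ be the whole space. Outside $E_j$ we have $N(\theta_j)=0$ and $\mathcal E_1=1$. Thus $\mathbb E[\mathcal E_1;E_j]\le\mathbb P(E_j)\le e^{-j}$. Using $z^+\le e^{z-1}$,
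$$\mathbb E\big(N(\theta_j)-2(n-j)\big)^+\le e^{-1-2(n-j)}\,e^{1/2+n-j}\,e^{-j}=e^{-n-1/2}.$$
By (6),
$$\mathbb E\Big(\sum_ja_jN(\theta_j)-R_n\Big)^+\le v_ne^{-n}/\sqrt{2e}.$$
Markov's inequality, (7) and $\mathbb P(A_1>T_n)\le e^{-n}$ now give
$$\mathbb P(Y_1>R_n+v_n)\le\big(1+1/\sqrt{2e}\big)e^{-n}<2e^{-n}.$$

*Lower bound.* The normal mixture has $\mathbb P(r\le-v_n)\ge e^{-n}\Phi(-1)>e^{-n}/11$. This gives the first term of the maximum.

For the second term, let $\beta$ be a Brownian motion with variance 2 per unit time. Let $\xi_0$ be independent of $\beta$ with density $ye^{-y}$ on $(0,\infty)$. Put $\xi_l=\xi_0+\beta_l-2l$, and let $\zeta$ be the first time $\xi$ hits zero. This initial law is quasi-stationary (Martínez and San Martín, 1994), as the next computation confirms.

Let $k_d(y,z)$ be the transition density over time $d$ of $\beta$ killed at zero. By reflection,
$$\int_0^\infty y\,k_d(y,z)\,dy=z,\qquad\int_0^\infty y^3k_d(y,z)\,dy=z^3+6dz.$$
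By Girsanov's theorem, the killed transition density of $\xi$ is $e^{y-z-d}k_d(y,z)$. It follows that
$$\mathbb P(\zeta>l,\ \xi_l\in dz)=e^{-l}ze^{-z}\,dz.$$
It also follows that, given $\zeta>n$, the pair $(\xi_j,\xi_n)$ has density $ye^{-z}k_{n-j}(y,z)$ for $j<n$. Hence
$$\mathbb E[\xi_j^2\mid\zeta>n]=6+6(n-j)\le12(n-j).\tag{8}$$

Consider the continuous martingale $Y_l=\int_0^{l\wedge\zeta}b_{\lceil u\rceil}\,d\beta_u$ for $0\le l\le n$. On $\{\zeta>n\}$,
$$Y_n=\sum_ja_j(\beta_n-\beta_j)=R_n+\sum_ja_j(\xi_n-\xi_j)\ge R_n-\sum_ja_j\xi_j.$$
By (6), (8) and the Cauchy–Schwarz inequality, the last sum has conditional mean at most $\sqrt{6b_nR_n}\le\frac52\sqrt{v_nR_n}$. Markov's inequality gives
$$\mathbb P\big(Y_n\ge R_n-5\sqrt{v_nR_n}\big)\ge e^{-n}/2.$$

By an independent initial draw, let $X'$ equal $-Y$ with probability $1/e$ and zero otherwise, with time rescaled to $[0,1]$. Its quadratic variation is at most $T_n$. For $T_{k-1}\le t<T_k$,
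$$\mathbb P([X']_1>t)\le e^{-1}\mathbb P(\zeta>k-1)=e^{-k}\le\nu((t,\infty)),$$
because $t<v_k^2$. Lemma 2 now gives a continuous process satisfying A1 whose loss is at least $R_n-5\sqrt{v_nR_n}$ with probability at least $e^{-n}/(4e)>e^{-n}/11$. $\square$

**Proof of Proposition 5.** *Upper bound.* Let $Y=-X$ and $V=\sqrt{QV}$. After independent randomization, any event of probability at least $\alpha$ contains one of probability exactly $\alpha$. It therefore suffices to show that
$$\mathbb E[Y_1;E]\le\alpha\big(J(\alpha)+C\bar v(\alpha)\big)\quad\text{whenever }\mathbb P(E)=\alpha.$$
Put $M_t=\mathbb P(E\mid\mathcal F_t)$, $Q_t=[M-M_0]_t^{1/2}$ and $Q=Q_1$. Then $\mathbb EQ^2\le\alpha$.

We first show, by a variant of a stopping argument of Burkholder (1973), that
$$\mathbb E(Q\wedge\lambda)^2\le2\alpha\lambda\qquad(\lambda>0).\tag{9}$$
The process $L_t=(\lambda-M_t)^2-Q_t^2$ is a martingale. Let $\sigma$ be the first time that $M_t+Q_t\ge\lambda$, and work on $\{M_0<\lambda\}$. If $\sigma\le1$, then $\lambda-M_\sigma\le Q_\sigma$ and $M_\sigma-\lambda\le\Delta M_\sigma\le Q_\sigma$, so $L_\sigma\le0$. Otherwise $L_1\le\lambda^2-Q^2$. In both cases $L_{\sigma\wedge1}\le\lambda^2-(Q\wedge\lambda)^2$. Optional stopping gives
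$$\lambda^2-2\alpha\lambda\le\mathbb E\big((\lambda-M_0)^+\big)^2\le\lambda^2-\mathbb E(Q\wedge\lambda)^2,$$
which is (9).

For $0<a\le1$ and $q\ge0$, direct integration shows that
$$(q-a)^+\le\frac12\int_a^1\frac{(q\wedge\lambda)^2}{\lambda^2}\,d\lambda+\frac{q^2}2.$$
Thus $\mathbb E(Q-a)^+\le\alpha\log(1/a)+\alpha/2$. For an event $F$ of probability $u\ge\alpha$, the choice $a=\alpha/u$ gives
$$\mathbb E[Q;F]\le\alpha\big(\log(u/\alpha)+3/2\big).$$
Let $c=v(\alpha)$. For $y<c$ we have $\mathbb P(V>y)>\alpha$, and by Fubini's theorem $\int_0^c\log(\mathbb P(V>y)/\alpha)\,dy=J(\alpha)$. Hence
$$\mathbb E[(V\wedge c)Q]=\int_0^c\mathbb E[Q;V>y]\,dy\le\alpha\big(J(\alpha)+3c/2\big).\tag{10}$$

Let $\rho=\inf\{t:[Y]_t>c^2\}\wedge1$. We bound the covariation before the level is crossed by the Kunita–Watanabe inequality, and the crossing jump by using $|\Delta M|\le1$. This gives
$$\int_0^\rho|d[Y,M]|\le(V\wedge c)Q+V\mathbf 1\{V>c\}.$$
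The right-hand side is integrable, and so is $\sup_t|Y_t|$ by Davis's inequality. Therefore
$$\mathbb E[Y_\rho;E]=\mathbb E(Y_\rho M_\rho)=\mathbb E[Y,M]_\rho.$$
Davis's inequality also gives $\mathbb E|Y_1-Y_\rho|\le C\,\mathbb E[V;V>c]$. Since $\mathbb E[V;V>c]\le\alpha\bar v(\alpha)$ and $c\le\bar v(\alpha)$, the upper bound follows from (10).

*Lower bound.* Let $U$ be uniform on $(0,1)$. Put $g(t)=v(1-2\alpha-t)$ for $t<1-2\alpha$, and $g(t)=0$ otherwise. The compensated jump
$$X'_t=g(U)\mathbf 1\{U\le t\}-\int_0^{t\wedge U}\frac{g(u)}{1-u}\,du$$
is a martingale in the filtration generated by $\mathbf 1\{U\le t\}$. Its quadratic variation $g(U)^2$ is stochastically smaller than $\nu$. On the event $\{U>1-2\alpha\}$, which has probability $2\alpha$,
$$-X'_1=\int_0^{1-2\alpha}\frac{v(u)}{2\alpha+u}\,du\ge\max\{J(2\alpha),\ \bar v(\alpha)/3\}.$$
Since $J(2\alpha)\ge J(\alpha)-v(\alpha)\log2$, Lemma 2 completes the proof. $\square$

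**Proof of Proposition 6.** Put $L=\log(1/\alpha)$, $z(l)=\Phi^{-1}(1-e^{-l})$ and
$$f(l)=\log v(e^{-l})=\text{const}+s\,z(l).$$
Let $\Psi=(1-\Phi)/\phi$ be the Mills ratio. Then $f'=1/\omega$, where $\omega(l)=1/(s\Psi(z(l)))$. Since $\Psi$ is decreasing, $f$ is concave. The expansion $\Psi(z)=z^{-1}+O(z^{-3})$ gives
$$\omega(l)\sim\frac{\sqrt{2l}}s,\qquad\omega'(l)=\frac{1-z\Psi(z)}{s\Psi(z)}\to0.$$
We may therefore replace $p$ by $\omega(L)$. Then
$$f(L+py)-f(L)\le y,\qquad f(L+py)-f(L)\to y,\tag{11}$$
where the inequality holds for all $y>-L/p$ and the convergence is locally uniform in $y$.

*Unrestricted jumps.* By (11) and dominated convergence, $J(\alpha)=\int_0^Le^{f(l)}\,dl\sim p\,v(\alpha)$. Also $\bar v(\alpha)\le v(\alpha)/(1-1/p)$ once $p>1$. Proposition 5 gives the result.

*Continuous prices and downward jumps.* Let $w=e^{2f}$. Then $w'=2w/\omega$ and $w''=2w(2-\omega')/\omega^2$. So $w$ is convex beyond some $l_0$, and $lw'(l)/w(l)\to\infty$. For all $k$ beyond some $k_0$, the tangent to $w$ at $k$ is thus negative on $[0,l_0]$ and lies below the whole sequence $(v_j^2)$. Hence $T_k=v_k^2$ for $k_0\le k\le n$, and
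$$R_n\sim\int_{k_0}^n\frac{2e^{f(l)}}{\sqrt{\omega(l)}}\,dl\sim2\sqrt{\omega(n)}\,v_n.$$
The last step uses $(2\sqrt\omega\,e^f)'=(2+\omega')e^f/\sqrt\omega$. In particular $R_n/v_n\to\infty$. Apply Proposition 4 with $n=\lceil L\rceil+1$ for the upper bound and $n=\lfloor L\rfloor-3$ for the lower bound. By (11), both bounds are asymptotic to $2\sqrt p\,v(\alpha)$.

To obtain a single process, mix the processes constructed in Proposition 4 for $n=1,2,\dots$, with weights proportional to $n^{-2}$. The mixture belongs to $\mathcal M(\nu)$, and the process is a martingale because $\mathbb E\sqrt{QV}<\infty$. For $n=\lfloor L-3\log L\rfloor$ and large $L$, its loss is at least $R_n-5\sqrt{v_nR_n}$ with probability at least $\alpha$. Since $\log L=o(p)$, its Value-at-Risk is again asymptotic to $2\sqrt p\,v(\alpha)$.

*Normal mixture.* Write $V=\sqrt{QV}=e^{f(\Lambda)}$, with $\Lambda$ standard exponential. The inequality in (11) gives $\mathbb P(V\ge y)\le\alpha(v(\alpha)/y)^p$ for all $y>0$. Hence
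$$\mathbb P\big(VZ\ge c\sqrt p\,v(\alpha)\big)\le\alpha\,\mathbb E|Z|^p/(c\sqrt p)^p.$$
Since $(\mathbb E|Z|^p)^{1/p}\sim\sqrt{p/e}$, this is eventually smaller than $\alpha$ when $c>e^{-1/2}$.

If $0<c<e^{-1/2}$, choose $\gamma>1/2$ with $e^{-\gamma}>c$. By (11), the same probability is eventually at least
$$\mathbb P(\Lambda>L-\gamma p)\,\mathbb P(Z>\sqrt p)=\alpha\,e^{(\gamma-1/2)p+o(p)}>\alpha.$$
Thus $VaR^{\rm mix}_\alpha\sim\sqrt{p/e}\,v(\alpha)$. $\square$
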